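# ONE NEGATIVE STEP PER REFRESH: REMOVING THE ERROR FLOOR OF ORTHVMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OrthVMS combines low-rank Adam states with a preconditioned orthogonal residual. Its convergence theorem leaves two terms that do not vanish with training, one from gradient noise and one from changes of basis. We remove both without altering the update rule or the stored state, using a schedule that takes one negative step at each basis refresh. The squared stationarity error is then $O(T^{-1/2})$ for every fixed batch size, every momentum factor, and every refresh interval $p\ge2$, even if the basis depends arbitrarily on the current sample. A version of the result needs no gradient bound and depends only logarithmically on the inverse stabilizer. We also prove that negative steps are necessary. Over all nonnegative schedules, the best worst-case error floor has exact order $\beta_1^{2p}\sigma^2$. For $p=1$, no deterministic schedule removes the floor.

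## 1 INTRODUCTION

Projection-based optimizers such as GaLore (Zhao et al., 2024) store Adam's moments in a low-rank basis that is recomputed every $p$ steps. OrthVMS (Anonymous, 2027) adds the discarded gradient component and scales it with one statistic per column. Theorem 1 of that paper bounds the average squared gradient norm, for bounded stochastic gradients and a constant step $h$, by

$$O\Big(\frac1{hT}+h^2+\frac{\mathcal V_T}{T}+\sigma^2\Big),\qquad \mathcal V_T=\sum_{t=2}^T\mathbb E\|P_t-P_{t-1}\|_2^2 .$$

Here $P_t$ is the basis and $\sigma^2$ is the minibatch variance. The constants grow polynomially in the inverse of the stabilizer $\epsilon$.

The variance term is constant. The term $\mathcal V_T/T$ has order $1/p$ whenever refreshes move the basis substantially, as they do in the measurements of Thomas (2026). Two features of the algorithm obstruct a better bound. The basis is computed from the sample that it then projects, and momentum accumulated in the old basis is applied in the new one. The convergent methods in Table 1 avoid both features.

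Table 1: Guarantees at fixed batch size and refresh interval, on the scale of the squared gradient norm.

| Analysis | Adaptive scaling | Basis uses current sample | Moments kept at refresh | Error |
|---|---|---|---|---|
| OrthVMS, Theorem 1 | ✓ | ✓ | ✓ | does not vanish |
| Subspace-Momentum | ✗ | ✗ | fixed basis | $O(T^{-1/2})$ |
| Multi-stage SMRC | ✗ | ✗ | ✗ | $O(T^{-1/2})$ |
| This paper | ✓ | ✓ | ✓ | $O(T^{-1/2})$ |

We therefore ask:

*For which schedules does OrthVMS itself converge at a fixed batch size and a fixed refresh interval?*

We prove three results.

- **Convergence without a floor.** A periodic signed schedule removes both persistent terms. With tuned parameters, the leading error is $16\sqrt{L\Delta\sigma^2/T}$, independently of dimension, rank, momentum and refresh interval.
- **Weaker assumptions.** The same rate holds for the squared average gradient norm under bounded variance alone, for every stabilizer and without knowledge of the problem constants.
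- **Matching obstructions.** We determine the order of the best floor attainable with nonnegative steps, and show that the condition $p\ge2$ cannot be dropped. In particular, no analysis of the original constant schedule can give a vanishing bound.

## 2 RELATED WORK

**Subspace methods.** He et al. (2024) show that GaLore can fail because it discards the residual, and they restore convergence with random bases. In our lower bounds the residual is zero, so the cause of failure is different. LDAdam (Robert et al., 2025) uses error feedback. Sun et al. (2026) allow rotations that depend on the current sample, but keep a full-size momentum.

**Residual correction.** FRUGAL (Zmushko et al., 2024) is analyzed for coordinate subspaces, and Subspace-Momentum (Nguyen & Nguyen, 2024) for a fixed basis. The closest result is multi-stage SMRC (Yang et al., 2026). It treats non-adaptive momentum SGD, fixes each basis before its stage begins, resets the momentum, and ends each stage with a boundary correction. The long final step of our schedule is that correction. The negative step, the treatment of retained adaptive states under this schedule, and the lower bounds are our additions. PreFira (2026) analyzes a different optimizer, also using a virtual iterate and separating the noise at refresh steps.

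**Techniques.** Virtual iterates for momentum are classical (Ghadimi et al., 2015). Predictable surrogate denominators and logarithmic energy bounds come from Ward et al. (2020) and Défossez et al. (2022). Shugart & Altschuler (2025) use negative steps to stop cycling in gradient descent-ascent. The pause in Theorem 3(c) resembles the learning-rate restarts of ReLoRA (Lialin et al., 2024).

## 3 PRELIMINARIES

Let $G_t\in\mathbb R^{m\times n}$ be a stochastic estimate of $g_t=\nabla f(W_t)$, and let $1\le r<\min(m,n)$. Unmarked matrix norms are Frobenius norms.

The *refresh times* are $1,p+1,2p+1,\dots$, and each begins a *window* of $p$ steps. At a refresh time, $P_t\in\mathbb R^{m\times r}$ is any matrix with orthonormal columns chosen from the history, including $G_t$. The original algorithm takes leading left singular vectors of $G_t$. At other times $P_t=P_{t-1}$.

Put $\Pi_t=I-P_tP_t^\top$. Starting from zero states, stabilized OrthVMS computes

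$$
\begin{aligned}
M_t&=\beta_1M_{t-1}+(1-\beta_1)P_t^\top G_t,\\
V_t&=\beta_2V_{t-1}+(1-\beta_2)(P_t^\top G_t)^{\odot2},& N_t&=\frac{M_t}{\sqrt{V_t}+\epsilon},\\
s_{t,j}&=\beta_3s_{t-1,j}+(1-\beta_3)\frac{\|\Pi_tG_t[:,j]\|^2}{m-r},& B_t[:,j]&=\frac{\Pi_tG_t[:,j]}{\sqrt{s_{t,j}/(1-\beta_3^t)}+\epsilon},\\
W_{t+1}&=W_t-h_t(\alpha P_tN_t+\gamma_tB_t).
\end{aligned}\tag{1}
$$

Here $\alpha,\epsilon>0$ and $\beta_1,\beta_2,\beta_3\in[0,1)$. In the original notation, $\alpha=\alpha_c$, $h_t=\bar\eta_t$ and $\gamma_t=\tau_t\alpha_c\sqrt{r/m}$. A schedule $(h_t,\gamma_t)$ is thus a choice of the existing inputs $(\eta_t,\tau_t)$. We write $\beta=\beta_1$ and $\kappa=1/(1-\beta)$.

## 4 METHOD

For $p\ge2$ and $h,\gamma>0$, the *signed schedule* is

$$
(h_t,\gamma_t)=\begin{cases}(-\kappa\beta h,\ 0)&\text{at a refresh time},\\ (\kappa h,\ \gamma/\kappa)&\text{at the last step of a window},\\ (h,\ \gamma)&\text{otherwise}.\end{cases}\tag{2}
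$$

It uses no additional memory or gradient evaluations.

To see its purpose, consider a refresh time $t_0$. The state $M_{t_0}$ contains both the old momentum and the sample that selected the basis. It enters $M_{t_0+j}$ with coefficient $\beta^j$, and Eq. (2) gives

$$\sum_{j=0}^{p-1}h_{t_0+j}\beta^j=0 .$$

With frozen denominators, its contribution to the displacement over the window would cancel exactly. The analysis bounds the error caused by the changing denominators.

## 5 CONVERGENCE ANALYSIS

Assumptions 1–4 in Appendix A.1 are $L$-smoothness, unbiasedness, variance at most $\sigma^2$, and a finite initial gap $\Delta$. Assumption 5 is $\|G_t\|\le G_{\max}$. Throughout, $T$ is a multiple of $p$. The first result uses the spectral constants of the original theorem,

$$\mu=\min\Big\{\frac{\alpha}{G_{\max}+\epsilon},\frac{\gamma}{G_{\max}/\sqrt{m-r}+\epsilon}\Big\},\qquad \nu=\frac{\max\{\alpha,\gamma\}}{\epsilon}.$$

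**Theorem 1** (Stationarity for arbitrary bases)**.** *Under Assumptions 1–5, run Eq. (1) with schedule (2), any $p\ge2$, any basis rule, and $h\le(4L\nu)^{-1}$. Put $\bar\theta=1-\min\{\beta_2,\beta_3\}+(1+\log T)/T$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2\le\frac{4\Delta}{\mu hT}+\frac{4Lh\nu^2\sigma^2}{\mu}+\frac{\nu\kappa^2G_{\max}^2}{\mu}\Big(2L^2h^2\nu^2+\frac{5G_{\max}^2}{\epsilon^2}\bar\theta\Big).\tag{3}$$

The basis variation is absent, and the variance is multiplied by the step size.

**Corollary 1** (Dimension-free rate)**.** *Let $\Delta,\sigma>0$.*

*(i) In Theorem 1, take $\gamma=\alpha$, $T\ge16L\Delta/\sigma^2$ and $h\nu=\sqrt{\Delta/(L\sigma^2T)}$. Suppose either that $\epsilon\ge G_{\max}$ and $\beta_2,\beta_3\ge1-1/T$, or that $\epsilon\ge G_{\max}\sqrt T$. Then the right side of Eq. (3) is at most*

$$16\sqrt{L\Delta\sigma^2/T}+O(T^{-1}\log T).$$

*(ii) In the non-adaptive limit, where the denominators of $N_t,B_t$ and the weights $\alpha,\gamma$ equal one, Assumptions 1–4 suffice. For a suitable $h$,*

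$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2\le10\sqrt{L\Delta\sigma^2/T}+23\kappa^2L\Delta/T .$$

The leading term has the order of the lower bound of Arjevani et al. (2023) for stochastic first-order methods under Assumptions 1–4 in high dimension. The next result covers small stabilizers and unbounded gradients. Let $\bar\lambda$ and $\underline\lambda$ be the larger and smaller of $\alpha$ and $\gamma\sqrt{m-r}$.

**Theorem 2** (Stationarity under bounded variance)**.** *Under Assumptions 1–4, run Eq. (1) with schedule (2), any $p\ge2$ and any basis rule. Take $\beta_2=\beta_3=1-1/T$ and $h=\eta/(\bar\lambda\sqrt T)$, with arbitrary $\eta,\epsilon>0$. Define*

$$Q=\kappa^2(r+1)n,\qquad H=\sqrt{L\Delta}+\sigma+L\eta Q,\qquad \Lambda=\log(e+H/\epsilon).$$

*Then, for an absolute constant $C$,*

$$\Big(\frac1T\sum_{t=1}^T\mathbb E\|g_t\|\Big)^2\le\frac{C\bar\lambda}{\underline\lambda\sqrt T}\Big(\frac\Delta\eta+QH\Lambda^2\Big)\big(\epsilon\sqrt m+H\Lambda\big).\tag{4}$$

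*If Assumption 5 also holds, then $\frac1T\sum_t\mathbb E\|g_t\|^2$ satisfies the same bound with the last factor replaced by $\epsilon\sqrt m+H+G_{\max}$.*

For $\eta=\sqrt{\Delta/L}/Q$ and $\epsilon\sqrt m\le H$, Eq. (4) is $O\big((\bar\lambda/\underline\lambda)Q\Lambda^3(L\Delta+\sigma^2)/\sqrt T\big)$.

For the lower bounds we use the SVD basis of the original algorithm. We fix its sign by making the largest-magnitude entry of the leading right singular vector positive. Call a problem *admissible* if Assumptions 1–5 hold with $G_{\max}=2\sigma$ and $L\Delta\le\sigma^2$.

**Theorem 3** (Error floor without negative steps)**.** *Fix $\beta\in(0,1)$, $p\ge1$ and $L,\sigma>0$. There is $c_\beta>0$, depending only on $\beta$, such that the following hold.*

*(a) On one admissible convex problem,*

$$\mathbb E\|g_t\|^2\ge c_\beta\,\beta^{2p}\sigma^2\quad\text{for every }t,$$

*for all deterministic schedules $h_t,\gamma_t\ge0$ and all $\alpha,\epsilon,\beta_2,\beta_3$. If $p=1$, this holds for steps $h_t$ of arbitrary sign.*

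*(b) For nonnegative schedules, the same holds with the bound $c_\beta(\beta^6/3)^p\sigma^2$ for an oracle that depends only on $W_t$ and an i.i.d. sample.*

*(c) Some nonnegative schedule, with suitable parameters, gives*

$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2\le16\kappa^2\beta^{2p-2}\sigma^2+O(T^{-1/2})$$

*uniformly over admissible problems.*

The best worst-case floor over nonnegative schedules is therefore $\Theta_\beta(\beta^{2p}\sigma^2)$. Over signed schedules it is zero exactly when $p\ge2$. All proofs are in Appendix A.

## 6 LIMITATIONS AND FUTURE WORK

Our vanishing bounds require $\beta_2,\beta_3\to1$ or a growing stabilizer. Even full-space Adam can fail with fixed parameters (Reddi et al., 2018). Theorem 3 concerns deterministic schedules and one SVD sign convention. Its sharp exponent uses a history-dependent oracle, which the original assumptions permit. We do not determine the sharp exponent for i.i.d. sampling or the optimal dimension dependence in Eq. (4). We have not tested the schedule in training.

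## 7 CONCLUSION

In the worst case, OrthVMS with momentum and a fixed refresh interval has an error floor under every deterministic nonnegative schedule. A schedule with one negative step per refresh removes it and gives the standard stochastic rate, while keeping the gradient-dependent basis and all stored moments.

## REFERENCES

Anonymous. OrthVMS: Orthogonal variational multiscale correction for full-rank updates with low-rank optimizer states. Submitted to ICLR, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

E. Ghadimi, H. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.

Y. He, P. Li, Y. Hu, C. Chen, and K. Yuan. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289, 2024.

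E. Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, 1977.

V. Lialin, S. Muckatira, N. Shivagunde, and A. Rumshisky. ReLoRA: High-rank training through low-rank updates. *ICLR*, 2024.

T. H. Nguyen and H. L. Nguyen. Lean and mean adaptive optimization via subset-norm and subspace-momentum with convergence guarantees. arXiv:2411.07120, 2024.

PreFira: Historical prescaling for subspace optimization. arXiv:2612.27732, 2026.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

T. Robert, M. Safaryan, I.-V. Modoranu, and D. Alistarh. LDAdam: Adaptive optimization from low-dimensional gradient statistics. *ICLR*, 2025.

H. Shugart and J. Altschuler. Negative stepsizes make gradient-descent-ascent converge. Preprint, 2025.

Y. Sun, H. Li, and Z. Lin. Convergence of rotation-based matrix optimizers: A unified analysis of SOAP, Conda, and SPlus. arXiv:2609.24522, 2026.

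N. Thomas. No subspace to track: Non-identifiability and optimizer state in low-rank training. arXiv:2607.05872, 2026.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 2020.

S. Yang et al. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844, 2026.

J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. arXiv:2403.03507, 2024.

P. Zmushko et al. FRUGAL: Memory-efficient optimization by reducing state overhead for scalable training. arXiv:2411.07837, 2024.

## A THEORETICAL RESULTS

### A.1 ASSUMPTIONS

The point $W_1$ is deterministic. Let $\mathcal H_t$ be the history through the choice of $G_t$ and $P_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$. A quantity at time $t$ is *predictable* if it is $\mathcal H_{t-1}$-measurable.

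**Assumption 1** (Smoothness)**.** $\nabla f$ is $L$-Lipschitz, with $L>0$.

**Assumption 2** (Unbiasedness)**.** $\mathbb E_tG_t=g_t$.

**Assumption 3** (Variance)**.** $\mathbb E_t\|G_t-g_t\|^2\le\sigma^2$. In the original notation, $\sigma^2=\upsilon^2/\mathsf b$.

**Assumption 4** (Finite gap)**.** $f_*=\inf f>-\infty$, and $\Delta=f(W_1)-f_*$.

**Assumption 5** (Bounded samples)**.** $\|G_t\|\le G_{\max}$ almost surely.

### A.2 EFFECTIVE PRECONDITIONER AND VIRTUAL ITERATE

We index the $q=(r+1)n$ second-moment statistics by *channels* $a$, with the following data.

| | Coarse channel $(i,j)$ | Fine channel $j$ |
|---|---|---|
| $U_{t,a}X$ | $P_t[:,i]^\top X[:,j]$ | $\Pi_tX[:,j]$ |
| $v_{t,a}$ | $V_t[i,j]$ | $(m-r)s_{t,j}/(1-\beta_3^t)$ |
| $\theta_{t,a}$ | $1-\beta_2$ | $(1-\beta_3)/(1-\beta_3^t)$ |
| $\lambda_a$ | $\alpha$ | $\gamma\sqrt{m-r}$ |
| $\epsilon_a$ | $\epsilon$ | $\epsilon\sqrt{m-r}$ |
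| $M_{t,a},\ N_{t,a}$ | $M_t[i,j],\ N_t[i,j]$ | $0,\ 0$ |

The operators $U_{t,a}^*U_{t,a}$ are mutually orthogonal projections with sum $I$. Put $y_{t,a}=U_{t,a}G_t$, $v_{0,a}=0$ and $d_{t,a}=\sqrt{v_{t,a}}+\epsilon_a$. We omit $a$ when it is fixed, and write $|\cdot|$ for the Euclidean norm. In every channel,

$$v_t=(1-\theta_t)v_{t-1}+\theta_t|y_t|^2,\qquad \theta_t\le\bar\theta_t:=1-\min\{\beta_2,\beta_3\}+1/t.\tag{A.1}$$

For a fine channel, the inequality follows from $\theta_t-(1-\beta_3)=\beta_3^t/\sum_{i=0}^{t-1}\beta_3^i\le1/t$.

Let $\chi_t=0$ at refresh times and $\chi_t=1$ otherwise, and let $\mathcal I=\{t\le T:\chi_t=1\}$. For $t\in\mathcal I$, the maps $U_{t,a}$ are predictable. Define $Z_1=W_1$ and

$$Z_t=W_t-h\kappa\beta\chi_t\,\alpha P_{t-1}N_{t-1},\qquad z_t=\nabla f(Z_t).\tag{A.2}$$

Both are predictable.

**Lemma A.1** (Exact cancellation)**.** *Under schedule (2), $Z_{t+1}=Z_t$ at refresh times. For $t\in\mathcal I$, we have $Z_{t+1}=Z_t-hu_t$, where*

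$$u_t=\kappa\alpha P_t(N_t-\beta N_{t-1})+\gamma B_t=\sum_a\lambda_aU_{t,a}^*x_{t,a},\qquad x_t=\frac{y_t}{d_t}+\kappa\beta N_{t-1}\frac{d_{t-1}-d_t}{d_t}.\tag{A.3}$$

*Moreover, for $k=1,2$,*

$$\sum_{t\le T}\|g_t\|^k\le\sum_{t\in\mathcal I}\big(\|g_t\|^k+\|z_t\|^k\big).\tag{A.4}$$

*Proof.* Schedule (2) satisfies $h_t=h\kappa(\chi_t-\beta\chi_{t+1})$ and $h_t\gamma_t=h\gamma\chi_t$. Substituting into Eqs. (1) and (A.2) cancels the terms containing $\chi_{t+1}$ and leaves

$$Z_{t+1}-Z_t=-h\chi_t\big[\kappa\alpha(P_tN_t-\beta P_{t-1}N_{t-1})+\gamma B_t\big].$$

When $\chi_t=1$ we have $P_t=P_{t-1}$. The formula for $x_t$ follows from $d_tN_t=\beta d_{t-1}N_{t-1}+(1-\beta)y_t$ in each coarse channel.

At a refresh time $t\le T$, we have $W_t=Z_t=Z_{t+1}$ and $t+1\in\mathcal I$. Hence $g_t=z_{t+1}$, which proves Eq. (A.4). □

### A.3 DESCENT, ENERGY, AND BIAS ESTIMATES

Write $\|X\|_A^2=\langle X,AX\rangle$. We use the identity

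$$2\langle z,Ag\rangle=\|z\|_A^2+\|g\|_A^2-\|z-g\|_A^2.\tag{A.5}$$

**Lemma A.2** (Perturbed descent)**.** *Let $Z$ and the self-adjoint operator $A$ be predictable, with $\mu I\preceq A\preceq\nu I$. Let $Z^+=Z-hA(G_t+\Psi)$, where $\|\Psi\|\le\rho$ for a constant $\rho$, and $4Lh\nu\le1$. With $z=\nabla f(Z)$,*

$$\frac\mu4\big(\|z\|^2+\|g_t\|^2\big)\le\frac{f(Z)-\mathbb E_tf(Z^+)}h+Lh\nu^2\sigma^2+\frac54\nu\rho^2+\frac{\nu L^2}2\|Z-W_t\|^2 .$$

*Proof.* Put $u=A(G_t+\Psi)$. Eq. (A.5) and $|\langle z,A\Psi\rangle|\le\frac14\|z\|_A^2+\nu\rho^2$ give

$$\mathbb E_t\langle z,u\rangle\ge\tfrac14\|z\|_A^2+\tfrac12\|g_t\|_A^2-\tfrac12\nu L^2\|Z-W_t\|^2-\nu\rho^2 .$$

Also $\mathbb E_t\|u\|^2\le2\nu\|g_t\|_A^2+2\nu^2(\sigma^2+\rho^2)$. Insert both bounds into $f(Z^+)\le f(Z)-h\langle z,u\rangle+\frac12Lh^2\|u\|^2$ and use $Lh\nu\le\frac14$. □

The next two lemmas assume the parameters of Theorem 2. Rescaling $h,\alpha,\gamma$ without changing the iterates, we take $\bar\lambda=1$. Put $\theta=1/T\le\frac12$, so that $h=\eta\sqrt\theta$, and define

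$$Y^2=\theta\sum_{t\le T}\|G_t\|^2,\qquad J=\sum_{t\le T}j_t,\qquad j_t=\sum_a\sqrt{\theta\theta_{t,a}}\,\frac{|y_{t,a}|^2}{d_{t,a}^2}.$$

In every channel $\theta_t$ is nonincreasing, and for $t\le T$,

$$\theta\le\theta_t\le\min\{1,2/t\},\qquad v_t=\theta_t\sum_{s\le t}(1-\theta)^{t-s}|y_s|^2\le\frac{2T}tY^2.\tag{A.6}$$

**Lemma A.3** (Accumulated energy)**.** *On every sample path,*

$$J\le6q\log(e+Y/\epsilon),\qquad\theta\sum_{t\le T}\|N_t\|^2\le3J,\qquad\theta\sum_{t\in\mathcal I}\|u_t\|^2\le12\kappa^2J.$$

*Proof.* Fix a channel and put $\ell_t=\log(1+v_t/\epsilon^2)$. By Eq. (A.1), $\theta_t|y_t|^2=(1-\theta_t)(v_t-v_{t-1})+\theta_tv_t$. Divide by $v_t+\epsilon^2\le d_t^2$ and use $1-1/x\le\log x$ to obtain

$$\sqrt{\theta\theta_t}\,\frac{|y_t|^2}{d_t^2}\le(1-\theta_t)\sqrt{\theta/\theta_t}\,(\ell_t-\ell_{t-1})+\sqrt{\theta\theta_t}.$$

The coefficients of $\ell_t-\ell_{t-1}$ are nondecreasing and lie in $[0,1]$. Since $\ell_t\ge0=\ell_0$, summation by parts bounds the sum of these terms by $\ell_T$. By Eq. (A.6), $\sum_t\sqrt{\theta\theta_t}\le3$. Each channel therefore contributes at most $3+\log(1+2Y^2/\epsilon^2)\le6\log(e+Y/\epsilon)$.

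In a coarse channel, $v_t\ge(1-1/T)^{T-1}v_s\ge v_s/e$ for $1\le s\le t\le T$. Thus $d_t^2\ge d_s^2/e$, and Jensen's inequality gives

$$|N_t|^2\le e(1-\beta)\sum_{s\le t}\beta^{t-s}|y_s|^2/d_s^2 .$$

Summing proves the second claim.

For the third, use $|x_t|^2\le2\kappa^2(|N_t|^2+|N_{t-1}|^2)$ and the last display in coarse channels, and $x_t=y_t/d_t$ in fine channels. Then sum, using orthogonality and $\lambda_a\le1$. □

For $t\in\mathcal I$, define the predictable quantities

$$S_t^2=\|g_t\|^2+\sigma^2+L^2\eta^2+\theta\sum_{s<t}\|G_s\|^2,\qquad \tilde d_{t,a}=\sqrt{(1-\theta_{t,a})v_{t-1,a}}+\epsilon_a+\sqrt{\theta_{t,a}}\,S_t .$$

**Lemma A.4** (Bias of one channel)**.** *For $t\in\mathcal I$, the bias $b_t=\mathbb E_tx_t-U_tg_t/\tilde d_t$ satisfies*

$$\tilde d_t|b_t|^2\le\sqrt{\theta_t}\,S_t\Big(4\,\mathbb E_t\frac{|y_t|^2}{d_t^2}+18\kappa^2|N_{t-1}|^2\Big).$$

*Proof.* Write $k=\sqrt{\theta_t}S_t$ and $c=\tilde d_t-k$. Then $0\le d_t-c\le\sqrt{\theta_t}|y_t|$ and $\theta_t\mathbb E_t|y_t|^2\le k^2$. It follows that $\mathbb E_t(d_t-\tilde d_t)^2\le2k^2$. Since $U_t$ is predictable, $\mathbb E_ty_t=U_tg_t$, and Cauchy–Schwarz gives

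$$\Big|\mathbb E_t\frac{y_t}{d_t}-\frac{U_tg_t}{\tilde d_t}\Big|\le\frac{\sqrt2\,k}{\tilde d_t}\Big(\mathbb E_t\frac{|y_t|^2}{d_t^2}\Big)^{1/2}.$$

It remains to bound the momentum term of Eq. (A.3), which occurs only in coarse channels. Concavity of $s\mapsto s/(c+s)$ gives $\mathbb E_t[(d_t-c)/d_t]\le k/\tilde d_t$. Since $\theta\le\frac12$ and $v_{t-1}\le S_t^2$,

$$0\le d_{t-1}-c=(1-\sqrt{1-\theta})\sqrt{v_{t-1}}\le\min\{c,k\}.$$

Hence $(d_{t-1}-c)/d_t\le\min\{1,k/c\}\le2k/\tilde d_t$. The momentum term thus has conditional mean at most $3\kappa|N_{t-1}|k/\tilde d_t$ in absolute value. Add the two bounds, square, and use $k\le\tilde d_t$. □

### A.4 PROOFS OF THE UPPER BOUNDS

*Proof of Theorem 1.* Write $G=G_{\max}$. By induction, $\|M_t\|\le G$ and $v_{t,a}\le G^2$. For $t\in\mathcal I$, the operator

$$A_t=\sum_a\frac{\lambda_a}{d_{t-1,a}}U_{t,a}^*U_{t,a}$$

is predictable and satisfies $\mu I\preceq A_t\preceq\nu I$. Eq. (A.3) can be written as $u_t=A_t(G_t+\Psi_t)$, where

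$$\Psi_t=\sum_aU_{t,a}^*\big(y_{t,a}+\kappa\beta M_{t-1,a}\big)\frac{d_{t-1,a}-d_{t,a}}{d_{t,a}} .$$

By Eq. (A.1), $|d_t-d_{t-1}|\le|v_t-v_{t-1}|^{1/2}\le\bar\theta_t^{1/2}G$. Since $1+\kappa\beta=\kappa$, we obtain $\|\Psi_t\|\le\kappa\bar\theta_t^{1/2}G^2/\epsilon$. Eq. (A.2) gives $\|Z_t-W_t\|\le h\kappa\nu G$.

Apply Lemma A.2, take expectations, and sum over $t\in\mathcal I$. The objective values telescope because $Z_t$ does not move at refresh times. Eq. (A.4) and $\sum_t\bar\theta_t\le T\bar\theta$ give Eq. (3). □

*Proof of Corollary 1.* In case (i), $\mu\ge\nu/2$ and $4Lh\nu\le1$. Both parameter choices give $G_{\max}^2\bar\theta/\epsilon^2\le(2+\log T)/T$. Substitute these into Eq. (3).

In case (ii), the calculation in Lemma A.1 gives $u_t=G_t$ and $\|Z_t-W_t\|\le h\kappa\|M_{t-1}\|$. Put $\bar g=\frac1T\sum_t\mathbb E\|g_t\|^2$. Jensen's inequality gives $\sum_t\|M_t\|^2\le\sum_t\|G_t\|^2$. Lemma A.2 with $A=I$ and $\rho=0$ then yields

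$$\frac{\bar g}4\le\frac\Delta{hT}+Lh\sigma^2+\frac{L^2h^2\kappa^2}2(\bar g+\sigma^2).$$

Take $h=\min\{(4\kappa L)^{-1},\sqrt{\Delta/(L\sigma^2T)}\}$. Absorbing the term in $\bar g$ gives $\bar g\le5\Delta/(hT)+5Lh\sigma^2+3L^2h^2\kappa^2\sigma^2$, which implies the claim. □

*Proof of Theorem 2.* Below, $C$ denotes absolute constants. Define

$$\Gamma=\max_{t\le T}\|g_t\|,\qquad F=\max_{t\le T}f(Z_t)-f_*,\qquad \bar S^2=\Gamma^2+\sigma^2+L^2\eta^2+Y^2,$$

and put $\Sigma^2=\mathbb E\bar S^2$ and $K=\kappa^2\eta\,\mathbb E[\bar SJ]$.

By Eq. (A.6), $|y_t|/d_t\le\sqrt T$. Hence $J$, the matrices $N_t$, and all iterates up to time $T$ are bounded by deterministic constants. In particular, $\mathbb EF$ and $\Sigma$ are finite. Lemma A.3, Cauchy–Schwarz, and concavity of $x\mapsto\log^2(e+x)$ on $[0,\infty)$ give

$$K\le6Q\eta\,\Sigma\log(e+\Sigma/\epsilon).\tag{A.7}$$

*Step 1: descent.* For $t\in\mathcal I$, let

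$$A_t=\sum_a\frac{\lambda_a}{\tilde d_{t,a}}U_{t,a}^*U_{t,a},\qquad X_t=\|z_t\|_{A_t}^2+\|g_t\|_{A_t}^2 .$$

Since $\tilde d_{t,a}\ge\sqrt\theta L\eta=Lh$, we have $A_t\preceq I/(Lh)$. Eq. (A.5) and Young's inequality give

$$\mathbb E_t\langle z_t,u_t\rangle\ge\frac{X_t}4-\frac L{2h}\|Z_t-W_t\|^2-\sum_a\tilde d_{t,a}|b_{t,a}|^2 .$$

Smoothness, Eq. (A.2) and Lemma A.4 now imply

$$f(Z_{t+1})\le f(Z_t)-\frac h4X_t+\mathcal R_t+\xi_t,\tag{A.8}$$

where $\xi_t=-h\langle z_t,u_t-\mathbb E_tu_t\rangle$ is a martingale difference and

$$\mathcal R_t=\frac{Lh^2}2\big(\|u_t\|^2+\kappa^2\|N_{t-1}\|^2\big)+\eta S_t\big(4\mathbb E_tj_t+18\kappa^2\theta\|N_{t-1}\|^2\big)\ge0 .$$

Predictability gives $\mathbb E[S_t\mathbb E_tj_t]=\mathbb E[S_tj_t]$. Using $L\eta\le S_t\le\bar S$ and Lemma A.3, we obtain $\mathbb E\sum_{t\in\mathcal I}\mathcal R_t\le(7.5+4+54)K\le66K$. Therefore

$$\frac1T\sum_{t\in\mathcal I}\mathbb EX_t\le\frac{4(\Delta+66K)}{\eta\sqrt T}.\tag{A.9}$$

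*Step 2: control of the trajectory.* Square-integrable martingale differences satisfy

$$\mathbb E\max_t\Big|\sum_{s\le t}\xi_s\Big|\le3\,\mathbb E\Big(\sum_t\mathbb E_t\xi_t^2\Big)^{1/2}$$

(Lenglart, 1977). We apply this with $\xi_t=0$ outside $\mathcal I$. Assumptions 1 and 4 give $\|z_t\|^2\le2LF$, and Lemma A.3 gives $Lh^2\sum_{t\in\mathcal I}\mathbb E\|u_t\|^2\le12K$. By Cauchy–Schwarz, the right side is at most

$$3\sqrt{24K\,\mathbb EF}\le\tfrac12\mathbb EF+108K.$$

Taking the maximum of the partial sums of Eq. (A.8) thus gives $\mathbb EF\le2\Delta+348K$.

Next, Eq. (A.2) and Lemma A.3 give $\Gamma^2\le4LF+6\kappa^2L^2\eta^2J$. Also $\mathbb EY^2\le\mathbb E\Gamma^2+\sigma^2$. Hence $\Sigma^2\le C(H^2+LK)$, and Eq. (A.7) yields

$$\Sigma\le CH\log(e+\Sigma/\epsilon).$$

Using $\log x\le\sqrt x$ here gives $\sqrt{e+\Sigma/\epsilon}\le\sqrt e+CH/\epsilon$, so $\log(e+\Sigma/\epsilon)\le C\Lambda$. We conclude that

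$$\Sigma\le CH\Lambda,\qquad K\le C\eta QH\Lambda^2.\tag{A.10}$$

*Step 3: removal of the preconditioner.* Every $t\in\mathcal I$ is at least $2$, so Eq. (A.6) gives

$$\tilde d_{t,a}\le\Phi_t:=\epsilon\sqrt m+3\bar S\sqrt{T/t}.$$

Hence $(\|g_t\|+\|z_t\|)^2\le2\Phi_tX_t/\underline\lambda$, and $\frac1T\sum_t\mathbb E\Phi_t\le\epsilon\sqrt m+6\Sigma$. By Eq. (A.4) and Cauchy–Schwarz,

$$\Big(\frac1T\sum_t\mathbb E\|g_t\|\Big)^2\le\frac{2(\epsilon\sqrt m+6\Sigma)}{\underline\lambda}\cdot\frac1T\sum_{t\in\mathcal I}\mathbb EX_t .$$

Eqs. (A.9) and (A.10) prove Eq. (4).

Under Assumption 5, we have the deterministic bound $\tilde d_{t,a}\le\Phi:=\epsilon\sqrt m+3G_{\max}+H$. Then $\|g_t\|^2+\|z_t\|^2\le\Phi X_t/\underline\lambda$, and Eq. (A.4) with $k=2$ gives the second claim. □

### A.5 PROOF OF THEOREM 3

Scalar notation in this subsection is independent of the channel notation.

**Common construction.** Let $a=\sigma/3$ and $0<\delta\le a/2$. Set $f(W)=\phi(W[1,1])$, where

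$$\phi'(x)=\min\{\max\{Lx,0\},\delta\}.$$

Write $x_t=W_t[1,1]$ and start at $x_1=\delta/L$. The objective is convex and $L$-smooth, with $L\Delta=\delta^2/2$. Moreover, $\|g_t\|=\delta$ whenever $x_t\ge x_1$.

The only nonzero entries of $G_s$ are $G_s[1,1]=y_s$ and $G_s[1,2]=\zeta_s$. Their conditional laws satisfy:

- $y_s\in\{\pm a_s\}$ has mean $\phi'(x_s)$, where $a_s\in[2\delta,a]$ is deterministic.
- $\zeta_s$ follows a mixture of the law $\frac23\delta_{2a}+\frac13\delta_{-4a}$ and its reflection, where $\delta_x$ denotes a point mass.

Thus $\mathbb E_s\zeta_s=0$ and $\mathbb E_s\zeta_s^2=8a^2$, and the mixture can give $\mathbb E_s\operatorname{sign}\zeta_s$ any value in $[-\frac13,\frac13]$. The total variance is at most $9a^2=\sigma^2$, and $\|G_s\|\le\sqrt{17}a\le2\sigma$. The problem is therefore admissible.

Let $\pi_s$ be the sign of $\zeta$ at the latest refresh time up to $s$. Since $|\zeta_s|>|y_s|$, the first column of $P_s$ is $\pi_se_1$. The residual $\Pi_sG_s$ vanishes, as do all rows of $P_s^\top G_s$ after the first. Also $V_s[1,1]$ is deterministic. With $w_s=M_s[1,1]$,

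$$w_s=\beta w_{s-1}+(1-\beta)\pi_sy_s,\qquad x_{s+1}=x_s-k_s\pi_sw_s,$$

where $k_s=\alpha h_s/(\sqrt{V_s[1,1]}+\epsilon)$ is deterministic.

Fix $t\ge1$. Unrolling within each window gives

$$x_1-x_{t+1}=\sum_{s\le t}c_so_s,\qquad o_s=(1-\beta)y_s+\beta\pi_sw_{s-1}\mathbf 1\{s\text{ is a refresh time}\}.\tag{A.11}$$

Here $c_s=\sum_i k_i\beta^{i-s}$, summed over $i\in[s,t]$ in the window of $s$. Note that $|w_s|,|o_s|\le a$.

For a nonnegative schedule and a window beginning at $s_0$, we have $0\le c_{s_0+j}\le\beta^{-j}c_{s_0}$. Consequently,

$$(1-\beta)\sum_{s\le t\text{ in the window}}c_s\le\beta^{1-p}c_{s_0}.\tag{A.12}$$

For parts (a) and (b), it suffices to bound from below the probability that Eq. (A.11) is nonpositive.

*Proof of (a).* Put $\underline w=(1-\beta)a/12$ and $\delta=\varepsilon_0\beta^p\underline w$. The constant $\varepsilon_0\le\frac13$ is chosen below and depends only on $\beta$. Let $n_0$ be the least positive integer with $\beta^{n_0}\le\frac14$. Take $a_s=a$ when $n_0$ divides $s-1$, and $a_s=2\delta$ otherwise.

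The latest large sample contributes at least $(1-\beta)a/4$ to $w_s$ in absolute value. All earlier large samples together contribute at most one third as much as the latest one. The small samples contribute at most $2\delta$. Hence, for every $s\ge1$,

$$|w_s|\ge(1-\beta)a/6-2\delta\ge\underline w .$$

Draw $\zeta_s$ conditionally independently of $y_s$. At each refresh time $s>1$, choose its mixture so that

$$\beta w_{s-1}\mathbb E_s\pi_s=\begin{cases}-\beta^{1-p}\delta,&p\ge2,\\-(1-\beta)\phi'(x_s),&p=1.\end{cases}$$

This is possible because both values have magnitude at most $\beta\underline w/3$. At other times use the symmetric mixture.

For $p\ge2$, Eq. (A.12) shows that every window after the first contributes a nonpositive amount to $\sum_sc_s\mathbb E_so_s$. For $p=1$, each such contribution is zero, whatever the signs of the steps. In both cases,

$$\sum_sc_s\mathbb E_so_s\le|c_1|\beta^{1-p}\delta\le\varepsilon_0|c_1|a.\tag{A.13}$$

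Consider the martingale sum $\Xi=\sum_{s\le t}c_s(o_s-\mathbb E_so_s)$. Put $b_s=|c_s|a$ at refresh times and $b_s=|c_s|a_s$ otherwise, and let $b^2=\sum_sb_s^2$. If $b=0$, then $x_{t+1}=x_1$ and we are done.

Otherwise, the $s$-th increment of $\Xi$ is bounded by $2b_s$, and its conditional variance is at least $\beta^2(1-\beta)^2b_s^2/162$. At refresh times $s>1$, the variance bound follows from $|w_{s-1}|\ge\underline w$ and $\operatorname{Var}_s\pi_s\ge\frac89$. At all other times it follows from $\operatorname{Var}_sy_s\ge\frac34a_s^2$, using $a_1=a$.

Thus $\beta^2(1-\beta)^2b^2/162\le\mathbb E\Xi^2\le4b^2$, and Azuma's inequality gives $\mathbb E\Xi^4\le Cb^4$. Since $\mathbb E\Xi=0$, Hölder's inequality yields

$$\mathbb E\max\{-\Xi,0\}=\tfrac12\mathbb E|\Xi|\ge\frac{(\mathbb E\Xi^2)^{3/2}}{2(\mathbb E\Xi^4)^{1/2}}\ge2\varepsilon_1b,$$

where $\varepsilon_1>0$ depends only on $\beta$ and not on $\varepsilon_0$. The Paley–Zygmund inequality gives $\mathbb P(\Xi\le-\varepsilon_1b)\ge\varepsilon_1^2/4$.

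Choose $\varepsilon_0=\min\{\varepsilon_1,\frac13\}$. Since $b\ge|c_1|a$, Eq. (A.13) makes Eq. (A.11) nonpositive on this event. Therefore

$$\mathbb E\|g_{t+1}\|^2\ge\varepsilon_1^2\delta^2/4\ge c_\beta\beta^{2p}\sigma^2 .$$

The first iterate has $\|g_1\|=\delta$. □

*Proof of (b).* Take $a_s=a$ and $\delta=(1-\beta)\beta^{2p}a/24$. Let $\omega_s$ be i.i.d. uniform on $[0,1]$. Set $y_s=-a$ exactly when $\omega_s\le\frac12(1-\phi'(x_s)/a)$. Set $\zeta_s=2a$ when $\omega_s\le\frac23$, and $\zeta_s=-4a$ otherwise.

At refresh times, $\mathbb E_s\pi_s=\frac13$ and $\mathbb E_s[\pi_sy_s]\le\delta-\frac23a$. At other times, $\mathbb E_s[\pi_sy_s]\le\delta$.

Let $\mathcal E$ be the event that $\omega_s\le\frac13$ for all $s\le p$. It has probability $3^{-p}$. On $\mathcal E$, we have $y_s=-a$ and $\pi_s=1$ throughout the first window, so that window contributes a nonpositive amount to Eq. (A.11). At each later refresh time $s_0$, unrolling $w_{s_0-1}$ and keeping the negative term from the preceding refresh gives

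$$\mathbb E[w_{s_0-1}\mid\mathcal E]\le\delta-\tfrac23(1-\beta)\beta^{p-1}a .$$

Let $X$ be the contribution of the later windows to Eq. (A.11), and let $\bar c$ be the sum of their coefficients $c_{s_0}$. Eq. (A.12) gives $X\ge-2\beta^{-p}a\bar c$ and

$$\mathbb E[X\mid\mathcal E]\le\bar c\Big(\beta^{1-p}\delta+\frac{\beta\delta}3-\frac29(1-\beta)\beta^pa\Big)\le-\frac{(1-\beta)\beta^pa\bar c}8 .$$

Hence $\mathbb P(X\le0\mid\mathcal E)\ge(1-\beta)\beta^{2p}/16$. This also holds when $\bar c=0$, since then $X=0$. It follows that

$$\mathbb E\|g_{t+1}\|^2\ge3^{-p}(1-\beta)\beta^{2p}\delta^2/16\ge c_\beta(\beta^6/3)^p\sigma^2 .\qquad\square$$

*Proof of (c).* Write $G=2\sigma$. For $p=1$, the claim follows from $\|g_t\|\le G$.

For $p\ge2$, take $\alpha=\gamma_t=\epsilon=2G\beta^{1-p}$. Set $h_t=h$ at the last step of each window and $h_t=0$ otherwise. The gradient then has a single value $g$ throughout each window $[s_0,t]$.

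Let $D=\alpha P_tN_t+\gamma_tB_t$. Each adaptive multiplier lies in $[1-G/\epsilon,1]$. Hence $\|D\|^2\le2G^2$ and $\|D-P_tM_t-\Pi_tG_t\|\le\beta^{p-1}G$. Moreover,

$$\mathbb E[P_tM_t+\Pi_tG_t\mid\mathcal H_{s_0}]=(1-\beta^{p-1})P_tP_t^\top g+\Pi_tg+\beta^{p-1}P_tM_{s_0}.$$

Since $1-\beta^{p-1}\ge1/\kappa$,

$$\mathbb E[\langle g,D\rangle\mid\mathcal H_{s_0}]\ge\frac{\|g\|^2}\kappa-2\beta^{p-1}G\|g\|\ge\frac{\|g\|^2}{2\kappa}-2\kappa\beta^{2p-2}G^2 .$$

Apply smoothness and sum over the $T/p$ windows to obtain

$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2\le2\kappa\Big(\frac{p\Delta}{hT}+LhG^2\Big)+4\kappa^2\beta^{2p-2}G^2 .$$

Taking $h=1/(L\sqrt T)$ and using $L\Delta\le\sigma^2$ completes the proof. □
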